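# The Price of Prediction: What Joint-Embedding World Models Guarantee for Decentralized Control

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single agent, a representation that suffices to predict rewards and its own future also suffices for optimal control. Multi-agent joint-embedding world models rely on the same principle. We determine what it guarantees under decentralized execution. Suppose that raw observations cannot improve any masked prediction of the team's embeddings, actions and rewards. The possible optimal returns of the real environment then form exactly the interval between the decentralized value and the non-signaling value of the latent model. For two agents, the upper endpoint is stable under prediction error, with polynomial dependence on the horizon. The interval can cover almost the whole return range, even when the objective identifies a Gaussian state exactly. It closes in large anonymous teams: with $N$ agents and $K$ local latent histories, its worst-case length has order $\min\{1,\sqrt{K/N}\}$, whatever the size of the raw observations.

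## 1 Introduction

Joint-embedding predictive architectures (JEPAs) allow a world model to discard parts of its observations. Single-agent theory says when this is safe. Information that helps predict neither rewards nor future representations cannot improve control (Gelada et al., 2019; Subramanian et al., 2022; Ni et al., 2024).

MA-JEPA (Kaplowitz et al., 2026) brings this approach to teams. Each agent encodes its own observations, a centralized model predicts the resulting embeddings, and decentralized policies are trained in imagination. The policies send no gradient to the encoders, so prediction decides what the agents may know. Its authors ask which properties make such representations effective for control.

A small example shows the difficulty. Two agents observe independent uniform bits $z^1,z^2$ and are rewarded when their actions satisfy $a^1\oplus a^2=z^1z^2$. Each also observes a uniform noise bit $w^i$, where $w^1\oplus w^2=z^1z^2$. One noise bit reveals nothing about the state, and a predictor that sees both embeddings already knows the state. The noise therefore helps no predictor of the state or reward. Yet playing $a^i=w^i$ always succeeds, whereas policies that use only $z^i$ succeed with probability at most $3/4$. This is the correlation of Popescu and Rohrlich (1994) in the game of Clauser et al. (1969). Here it is produced by an ordinary joint observation kernel.

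We show that sequential correlations of this kind account for the entire loss from predictive compression, and we determine how quickly that loss vanishes as a team grows.

We make three contributions:

1. **An exact characterization.** For every finite latent model, horizon and number of agents, we determine all optimal returns compatible with perfect masked prediction (Theorem 1). We extend the upper bound to imperfect prediction (Theorem 2) and identify the masks that are needed (Proposition 4).
2. **A sharp guarantee for large teams.** In anonymous models, a parameter-shared latent policy comes within $O(\sqrt{K/N})$ of every decentralized policy on raw observations. A matching lower bound shows that the agents must outnumber the local latent histories (Theorem 3).
3. **Limits of existing guarantees.** Exact Gaussian identification is compatible with losing almost all return (Theorem 5). Two earlier sufficiency theorems for teams do not hold as stated, and our results supply replacements (Section 6.2).

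## 2 Preliminaries

### 2.1 Latent World Models for Teams

There are $N$ agents and $H$ steps. All alphabets are finite, except in Section 6.1. At step $t$, agent $i$ observes $o_t^i$ and selects $a_t^i\in\mathcal A^i$. An omitted index denotes the collection over that index. An outcome $y$, such as the reward sequence or the hidden state sequence, is recorded for training after the last action.

A *world* consists of kernels $P(o_t\mid o_{<t},a_{<t})$ and $P(y\mid o,a)$, whose product we write as $P(o,y\,\|\,a)$. This covers every finite-horizon decentralized partially observable Markov decision process.

We write $o_t^i=(z_t^i,w_t^i)$. The *embedding* $z_t^i$ is what the local model retains, and $w_t^i$ is the rest. Recurrent and stochastic encoders are included, since appending a locally computed embedding to an observation does not change the optimal return. Define
$$
\tau_t^i=(o_1^i,a_1^i,\ldots,o_t^i),\qquad
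s_t^i=(z_1^i,a_1^i,\ldots,z_t^i),\qquad
h_t^i=(s_t^i,a_t^i),
$$
all empty at $t=0$. The latent trajectory is $\xi=(z,a,y)$, and the *latent model* is
$$
p(\xi)=\sum_w P(z,w,y\,\|\,a).
$$
It factors into successive kernels for $z_t$ and $y$, and it evaluates every policy on latent histories exactly. We thus grant the learner an ideal joint predictor.

A task is a return $R(\xi)\in[0,1]$, and $V(\pi)$ is its expectation under policy $\pi$. We compare three optimal values:

- $V^\star$, over decentralized policies $\pi^i(a_t^i\mid\tau_t^i)$ on raw histories;
- $V_{\rm lat}$, over decentralized latent policies $\pi^i(a_t^i\mid s_t^i)$;
- $V_{\rm cen}$, over centralized latent policies $\pi(a_t\mid s_t^{1:N})$.

Decentralized policies trained in imagination achieve at most $V_{\rm lat}$.

### 2.2 Masked Joint-Embedding Prediction

Data come from a decentralized latent policy that gives every action positive probability. Unmarked probabilities and expectations refer to this policy. A collection of histories is *feasible* if it has positive probability. Feasibility of latent histories depends only on $p$.

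A *mask* $c\in\{0,\ldots,H\}^N$ reveals agent $i$ through step $c_i$. Write $\tau_c=(\tau^i_{c_i})_i$, and define $s_c$ and $h_c$ likewise. Let $w_c=(w^i_{1:c_i})_i$ and $\mathbf t=(t,\ldots,t)$, and let $e_i$ be the $i$th unit vector.

The embeddings are *sufficient at $c$* if
$$
\tau_c\perp \xi\mid s_c. \tag{1}
$$
A world is *mask-sufficient* if (1) holds at every mask. Raw histories then give no advantage over latent histories in predicting any function of $\xi$, under any loss. This remains true when other parts of $\xi$, such as future actions, are supplied as context. The condition covers local, joint, multi-step, reward, teammate and inverse-dynamics prediction.

## 3 Related Work

### 3.1 Predictive Representations for Control

Klindt et al. (2026) prove linear identifiability of Gaussian states. Zhang et al. (2026) and Kaplowitz et al. (2026) give action-conditioned versions, the latter for an encoder of the joint observation. Huang (2026) derives single-agent control sufficiency for probabilistic JEPAs. Pendharkar (2026) shows that predictive objectives can discard exogenous control-relevant features. The features lost in our setting are also useless for predicting rewards.

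For teams, Tavafoghi et al. (2018) propose predictive conditions for compressing private information, and Kao and Subramanian (2022) develop approximate conditions for reinforcement learning. These are the closest earlier guarantees, and we return to them in Section 6.2.

### 3.2 Non-Signaling Correlations

In one-shot games, signals that leave beliefs unchanged can still help coordination (Forges, 2006; Lehrer et al., 2010; Liu, 2015). The one-step, two-agent case of Theorem 1 is essentially contained in that literature. Saldi et al. (2019) use non-signaling policies as relaxations of team problems. For two agents, our sequential constraints are those of von Stengel and Forges (2008); see also Farina and Sandholm (2020). We show that this relaxation is exactly what prediction certifies in a controlled process.

Stability of two-player, one-round non-signaling strategies is due to Holenstein (2009) and Ito (2010). Lancien and Winter (2016) treat more players through sub-non-signaling strategies. Theorem 2 carries these ideas to interactive problems and prediction losses.

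Our large-team upper bound uses spare agents to probe all inputs, as in monogamy and de Finetti arguments (Masanes et al., 2006; Christandl and Toner, 2009; Brandão and Harrow, 2013). Those arguments approximate the marginal of a few parties. We control a population that interacts with an evolving state, and we prove a matching lower bound.

## 4 Theoretical Results

Proofs are in Appendix A.

**The exact price of prediction.** A *non-signaling plan* assigns a number $\sigma(h_c)\ge0$ to each $h_c$ whose part $s_c$ is feasible. The last actions in $h_c$ are arbitrary. We require
$$
\sigma(h_{\mathbf 0})=1,\qquad
\sum_{a^i_{c_i}}\sigma(h_c)=\sigma(h_{c-e_i})\quad\text{whenever }c_i\ge1. \tag{2}
$$
Thus the joint behavior inside a mask cannot depend on embeddings outside it. Define
$$
V_{\rm ns}=\max_\sigma\sum_\xi p(\xi)\,\sigma(h_{\mathbf H})\,R(\xi). \tag{3}
$$
This linear program depends only on $p$ and $R$. A latent policy gives a plan by multiplying its action probabilities. A plan gives a centralized policy through the ratios $\sigma(h_{\mathbf t})/\sigma(h_{\mathbf{t-1}})$. Hence $V_{\rm lat}\le V_{\rm ns}\le V_{\rm cen}$.

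**Theorem 1 (Exact characterization).** *Fix a latent model $p$. The laws of $\xi$ induced by decentralized policies in mask-sufficient worlds with latent model $p$ are exactly the laws $p(\xi)\sigma(h_{\mathbf H})$, where $\sigma$ is a non-signaling plan. For every task, the set of values of $V^\star$ over these worlds is*
$$
[\,V_{\rm lat},\,V_{\rm ns}\,].
$$
*Each value is attained in a world where $w_t^i$ takes at most $|\mathcal A^i|+1$ values.*

For one agent the endpoints coincide, which recovers the usual sufficiency theorem. For a team, perfect masked prediction guarantees optimal control if and only if $V_{\rm ns}=V_{\rm lat}$. All worlds in the theorem have the same optimal risk on every masked prediction of a latent target. No collection of these risks can narrow the interval.

**Imperfect prediction.** Consider extending one agent's visible history by a step, or predicting the final action and outcome. Compare the best latent predictor with the best raw predictor through
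$$
\lambda_{c,i}=\frac{\Pr(s_c\mid s_{c-e_i})}{\Pr(s_c\mid\tau_{c-e_i})}\quad(c_i\ge1),
\qquad
\lambda_{\rm out}=\frac{\Pr(\xi\mid s_{\mathbf H})}{\Pr(\xi\mid\tau_{\mathbf H})}.
$$
Let $\mathcal E$ be the sum of $\mathbb E[-\log\lambda]$ over these ratios. It is the total excess log-loss caused by encoding. Let $\delta$ be the largest value of $(1-\lambda)_+$ over these ratios and all feasible trajectories. Both vanish in a mask-sufficient world.

For a policy $\pi$, let $C_\pi$ be the second moment of its trajectory likelihood ratio against the collection policy. Define $V_{\rm sub}$ as in (3), with the second equality in (2) relaxed to "$\le$".

**Theorem 2 (Stability).** *In every world, every decentralized policy on raw histories satisfies*
$$
V(\pi)\le V_{\rm sub}+\min\Bigl\{(NH+1)\delta,\ \sqrt{2(NH+1)\,C_\pi\,\mathcal E}\Bigr\}.
$$
*If $N\le2$, then $V_{\rm sub}=V_{\rm ns}$. For $N=3$, there are one-step worlds and policies with $C_\pi=8$, $\mathcal E\to0$, $V(\pi)\to1$ and $V_{\rm ns}\le2/3$.*

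The coefficients do not depend on the observation or embedding alphabets, and the bound in $\delta$ needs no coverage assumption. The last statement shows that $V_{\rm sub}$ cannot be replaced by $V_{\rm ns}$ beyond two agents.

**Large anonymous teams.** Suppose the agents share alphabets $\mathcal Z$ and $\mathcal A$, each of size at least two. Let $K=(|\mathcal Z||\mathcal A|)^H$, and let $m_t$ be the empirical distribution of $h_t^1,\ldots,h_t^N$. We call a latent model *anonymous* if it is generated by a finite hidden state, with arbitrary initial law, through
$$
z_t^i\sim\nu_t(\cdot\mid x_{1:t},h_{t-1}^i)\ \text{ independently across agents},
\qquad
x_{t+1}\sim\Gamma_t(\cdot\mid x_{1:t},m_t).
$$
We require $\nu_t>0$ and, for all distributions $m,m'$,
$$
\operatorname{TV}\bigl(\Gamma_t(\cdot\mid x_{1:t},m),\Gamma_t(\cdot\mid x_{1:t},m')\bigr)\le L\|m-m'\|_1 .
$$
The outcome is $y=x_{1:H+1}$, and the return is a function of $y$. For example, an opponent's survival may depend on the fraction of the team that attacks it. Let $V_{\rm sh}\le V_{\rm lat}$ be the best return when all agents independently run one shared latent policy.

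**Theorem 3 (Sharp rate for large teams).** *Every anonymous model with $N\ge2$ satisfies*
$$
V_{\rm ns}-V_{\rm sh}\le35L\sqrt{K/N}.
$$
*The same bound therefore holds for $V^\star-V_{\rm sh}$ in every mask-sufficient world with that latent model.*

*Conversely, there are absolute constants $c_0,n_0>0$ with the following property. For all $N,J\ge n_0$, some mask-sufficient world has an anonymous latent model with $H=1$, $L=1$, $K=2J$ and*
$$
V^\star-V_{\rm lat}\ge c_0\min\{1,\sqrt{K/N}\}.
$$

Only the latent model must be anonymous. The raw observations may be arbitrarily large, asymmetric and correlated. The proof also gives models with binary embeddings and actions whose gap is at least $c_0\min\{1,\sqrt{2^H/N}\}$ for $N,2^H\ge n_0$. An exponential dependence on the horizon is therefore necessary.

## 5 Method

### 5.1 Choosing the Masks

The joint predictor of MA-JEPA receives synchronized states, which correspond to the masks $\mathbf t$. For $0\le t<H$, define instead the *leave-one-out mask* $c(i,t)$. It reveals agent $i$ through step $t$ and every other agent through step $H$.

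**Proposition 4 (Required masks).**

1. *Over worlds with latent model $p$ that are sufficient at $\mathbf 1,\ldots,\mathbf H$, the largest value of $V^\star$ is $V_{\rm cen}$.*
2. *If every joint latent history is feasible, sufficiency at $\mathbf H$ and at the $NH$ leave-one-out masks implies mask sufficiency.*
3. *Let $N\ge2$. For each leave-one-out mask, there is a world that is sufficient at every other mask, has every joint latent history feasible, and satisfies $V^\star=1$ and $V_{\rm ns}=1/2$.*

When all actions are available, the uniform mixing that MA-JEPA applies to its categorical latents makes every latent history feasible. The additional training problem is then to predict one agent's remaining latent trajectory from its prefix and its teammates' complete histories. This problem is used only during centralized training.

These masks matter even in large teams. Suppose each agent sees a hidden uniform bit with independent error probability $0.1$, and the expected return is the fraction that guess it correctly. Then $V_{\rm lat}=V_{\rm ns}=0.9$, while $V_{\rm cen}\to1$. Synchronized prediction leaves a constant gap that masked prediction closes.

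### 5.2 Certifying an Imagined Policy

Let $\widehat\pi$ be any decentralized latent policy. Under mask sufficiency, its regret against all decentralized raw-observation policies is at most $V_{\rm ns}-V(\widehat\pi)$. Both terms are computed inside the latent model, and Theorem 1 shows that the bound is attained. The program (3) is in general exponentially large in $NH$, but any feasible dual solution gives a valid certificate.

## 6 Examples

### 6.1 Exact Identification with Failed Control

We use the Gaussian dynamics of Kaplowitz et al. (2026). The state $u=(u^1,u^2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ is standard Gaussian, and
$$
u'\mid u,A=a\sim\mathcal N(B_au,\ I-B_aB_a^\top),\qquad \|B_a\|_{\rm op}\le1.
$$
The training action $A$ is independent of the current observations. Assume their condition
$$
\kappa_B=\lambda_{\min}(\mathbb E[B_AB_A^\top])-\mathbb E\|B_A\|_{\rm op}^4>0.
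$$

Let each agent's actions be $\mathbb Z_q$ for a prime $q$. Divide the real line into $q$ intervals of equal Gaussian probability, and let $k^i\in\mathbb Z_q$ index the interval containing the first coordinate of $u^i$. At each step, draw a fresh uniform $w^1\in\mathbb Z_q$ and set $w^2=k^1k^2-w^1$. Agent $i$ observes $o^i=(u^i,w^i)$. The reward is $\mathbf 1\{a^1+a^2=k^1k^2\}$.

Consider minimizing $\mathbb E\|f(o')-G(f(o),A)\|^2$ over measurable predictors $G$ and local encoders $f(o)=(f^1(o^1),f^2(o^2))$. Here $f^i$ takes values in $\mathbb R^{d_i}$, and $f(o)$ must have mean zero and identity covariance.

**Theorem 5 (Identification does not imply control).** *Every global minimizer has $f^i(o^i)=Q_iu^i$ almost surely, with $Q_i$ orthogonal. These embeddings satisfy (1) at every mask and, together with the actions, determine the reward. Every decentralized policy on them has expected first-step reward at most $2/\sqrt q$, whereas a decentralized policy on raw observations earns reward $1$ at every step. If $B_a=\rho I$ with $0<\rho<1$, the bound $2/\sqrt q$ holds at every step.*

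Since the minimizers already predict rewards exactly, adding reward gradients to the encoders leaves the set of optimal encoders unchanged.

### 6.2 Earlier Sufficiency Guarantees

Take the example of Section 1 with one step, no common observation and compression $o^i\mapsto z^i$.

It satisfies Definition 2 of Tavafoghi et al. (2018). The two update conditions are trivial, and the reward and belief conditions hold because $w^i$ is independent of $(z^1,z^2)$. It also satisfies Definition 3 of Kao and Subramanian (2022) with zero error, because the joint embedding and action determine the reward.

Theorem 2 of the first paper and Theorem 4 of the second then give zero loss from compression. The actual loss is $1/4$, even with shared randomness. These statements therefore need a further hypothesis. Our comparison and numbering refer to their arXiv versions.

## 7 Conclusion and Future Work

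The worst-case cost of a perfectly predictive local representation is the non-signaling gap of its latent model. This gap is zero for one agent, can approach one for two agents, and has worst-case order $\min\{1,\sqrt{K/N}\}$ in anonymous teams.

Our results concern population quantities and what predictive sufficiency certifies. A particular trained encoder may retain useful correlations without being required to. Theorem 3 assumes exact sufficiency, including on very rare histories, and interaction through a shared state. Finite-sample versions and direct dependence of local dynamics on the population remain open. We have also not measured the gap on practical benchmarks.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 1

*From policies to plans.* For a decentralized raw policy, put
$$
\Pi(w_c,h_c)=\prod_i\prod_{t\le c_i}\pi^i(a_t^i\mid\tau_t^i).
$$
Summing over $a^i_{c_i}$ gives $\Pi(w_{c-e_i},h_{c-e_i})$. The collection policy does not use $w$, so $P(z,w,y\,\|\,a)=p(\xi)\Pr(w\mid\xi)$. In every world, therefore,
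$$
\Pr{}^{\pi}(w,\xi)=p(\xi)\Pr(w\mid\xi)\,\Pi(w,h_{\mathbf H}). \tag{4}
$$
Define $\sigma(h_c)=\sum_{w_c}\Pr(w_c\mid s_c)\Pi(w_c,h_c)$. Mask sufficiency gives $\Pr(w_{c-e_i}\mid s_c)=\Pr(w_{c-e_i}\mid s_{c-e_i})$, which implies (2). It also gives $\Pr(w\mid\xi)=\Pr(w\mid s_{\mathbf H})$. Summing (4) over $w$ yields $p(\xi)\sigma(h_{\mathbf H})$. In particular, $V_{\rm lat}\le V^\star\le V_{\rm ns}$.

*From plans to worlds.* Fix a plan $\sigma$. The symbol $w_t^i\in\mathcal A^i\cup\{\bot\}$ will be a recommended action. Recommendations stop after an agent first disobeys, as in the reduced strategies of von Stengel and Forges (2008).

For feasible $s_c$, call $w_c$ *admissible* if, for all $i$ and $t\le c_i$,
$$
w_t^i\ne\bot\iff w_k^i=a_k^i\text{ for all }k<t.
$$
Let $d_i\le c_i$ be the last step with a recommendation, with $d_i=0$ if $c_i=0$. For admissible $w_c$, set
$$
Q(w_c\mid s_c)=\sigma\bigl((s^i_{d_i},w^i_{d_i})_i\bigr),
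$$
and set $Q=0$ otherwise. We claim that
$$
\sum_{w^i_{c_i}}Q(w_c\mid s_c)=Q(w_{c-e_i}\mid s_{c-e_i}). \tag{5}
$$
If $w_{c-e_i}$ is inadmissible, both sides vanish. If it is admissible and agent $i$ disobeyed before $c_i$, only $\bot$ contributes and $d$ is unchanged. Otherwise $d_i=c_i$, and the sum runs over $\mathcal A^i$. Equation (2) at mask $d$ then gives (5), because agent $i$'s earlier actions equal its recommendations.

Build a world as follows. At step $t$, draw $z_t$ from the kernel of $p$. Then draw $w_t$ with probability $Q(w_{\mathbf t}\mid s_{\mathbf t})/Q(w_{\mathbf{t-1}}\mid s_{\mathbf{t-1}})$. Applying (5) once for each agent shows that these probabilities sum to one. After the last action, draw $y$ from the kernel of $p$. Kernels at histories of probability zero are arbitrary.

The product of these kernels is $p(\xi)Q(w\mid s_{\mathbf H})$, so the latent model is $p$. Repeated use of (5) gives $\Pr(w_c\mid\xi)=Q(w_c\mid s_c)$, so the world is mask-sufficient. Following every recommendation produces the law $p(\xi)\sigma(h_{\mathbf H})$.

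*The whole interval.* An optimal plan gives a world with $V^\star=V_{\rm ns}$. The plan of a deterministic latent policy makes each $w_t^i$ a function of $s_t^i$, and so gives $V^\star=V_{\rm lat}$. Along the segment between these plans, $Q$ is affine. The value $V^\star$ is a maximum over finitely many deterministic policies, each with affine return. It is therefore continuous and takes every intermediate value. ∎

### A.2 Proof of Theorem 2

*Removing inconsistent mass.* By Bayes' rule, on feasible trajectories,
$$
\lambda_{c,i}=\frac{\Pr(w_{c-e_i}\mid s_{c-e_i})}{\Pr(w_{c-e_i}\mid s_c)},
\qquad
\lambda_{\rm out}=\frac{\Pr(w\mid s_{\mathbf H})}{\Pr(w\mid\xi)}.
$$
Set $\gamma(\tau_{\mathbf 0})=1$ and define
$$
\gamma(\tau_c)=\min_{i:\,c_i\ge1}\ \gamma(\tau_{c-e_i})\min\{1,\lambda_{c,i}\},
\qquad
\sigma(h_c)=\sum_{w_c}\Pr(w_c\mid s_c)\,\gamma(\tau_c)\,\Pi(w_c,h_c).
$$
Sums run over terms of positive conditional probability. With $c'=c-e_i$,
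$$
\sum_{a^i_{c_i}}\sigma(h_c)
\le\sum_{w_{c'}}\Pr(w_{c'}\mid s_c)\,\lambda_{c,i}\,\gamma(\tau_{c'})\,\Pi(w_{c'},h_{c'})
\le\sigma(h_{c'}).
$$
Thus $\sigma$ is feasible for $V_{\rm sub}$. Put $g=\gamma(\tau_{\mathbf H})\min\{1,\lambda_{\rm out}\}$. By (4),
$$
\mathbb E^\pi[Rg]\le\sum_\xi p(\xi)\sigma(h_{\mathbf H})R(\xi)\le V_{\rm sub}.
$$
Hence $V(\pi)\le V_{\rm sub}+\mathbb E^\pi[1-g]$.

*Bounding the removed mass.* On each trajectory, $g$ is a product of $NH+1$ factors $\min\{1,\lambda\}$ involving distinct ratios. Therefore
$$
1-g\le(NH+1)\delta,
\qquad
(1-g)^2\le(NH+1)\sum_\lambda(1-\lambda)_+^2,
$$
where the sum includes all ratios. Each ratio has $\mathbb E\lambda\le1$. Since $x-1-\log x\ge\frac12(1-x)_+^2$ for $x>0$, we have $\mathbb E(1-\lambda)_+^2\le2\,\mathbb E[-\log\lambda]$. Cauchy–Schwarz now gives $\mathbb E^\pi[1-g]\le\sqrt{2(NH+1)C_\pi\mathcal E}$.

*Completion for two agents.* Given a solution $\sigma$ of the relaxed constraints, we construct a plan $\sigma'\ge\sigma$ by induction on $\sum_i c_i$, starting with $\sigma'(h_{\mathbf 0})=1$. If only one coordinate of $c$ is positive, add the missing mass to any action. This also settles $N=1$.

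Otherwise fix a feasible $s_c$ and view $\sigma(h_c)$ as a matrix indexed by the two last actions. Its row sums are at most $\sigma'(h_{c-e_2})$, and its column sums are at most $\sigma'(h_{c-e_1})$. By induction, both target vectors have total mass $\sigma'(h_{c-e_1-e_2})$. The row deficits $r$ and column deficits $r'$ are thus nonnegative with the same total $D$. If $D>0$, add $rr'^\top/D$ to the matrix. Both constraints then hold with equality. Since $R\ge0$, we obtain $V_{\rm sub}=V_{\rm ns}$.

*Three agents.* We use the anticorrelation game of Arnon-Friedman et al. (2016). With probability $1-\varepsilon$, draw $z$ uniformly from $\{110,101,011\}$, and draw uniform bits $w$ subject to the two agents with $z^i=1$ receiving different bits. The return is one if those two agents choose different binary actions, and zero otherwise. With probability $\varepsilon$, set $z=111$, draw $w$ uniformly and give return zero. Collect data with uniform actions.

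At $\varepsilon=0$ the world is mask-sufficient: each $w^i$ is independent of $z$, and any two embeddings determine the third. The loss $\mathcal E$ is a finite sum of conditional mutual informations on fixed alphabets, so it tends to zero with $\varepsilon$. The policy $a^i=w^i$ has return $1-\varepsilon$ and $C_\pi=8$.

For $\varepsilon>0$, the input $111$ is feasible. By (2), the three relevant pairwise action laws of any plan are marginals of one law on three bits. At most two pairs of three bits can differ, so $V_{\rm ns}\le2/3$. ∎

### A.3 Proof of the Upper Bound in Theorem 3

Write $K_t=(|\mathcal Z||\mathcal A|)^t$, so that $\sum_{k\le t}\sqrt{K_k}\le2\sqrt{K_t}$. Since $\nu_t>0$, every latent history is feasible. Averaging over permutations of the agents gives a symmetric optimal plan $\sigma$. We may run it on any causally generated embeddings by drawing $a_t$ with probability $\sigma(h_{\mathbf t})/\sigma(h_{\mathbf{t-1}})$. We use three facts.

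- **Sampling.** The empirical distribution of $n$ draws from $k$ symbols has expected $\ell_1$ distance at most $\sqrt{k/n}$ from its mean. This holds for independent draws and for sampling without replacement. Indeed, each coordinate has variance at most its mean divided by $n$, and Cauchy–Schwarz applies.
- **Coupling.** If two processes differ only in the distributions supplied to the kernels $\Gamma_t$, their total variation distance is at most $L$ times the sum of the expected $\ell_1$ differences. The expectation may be taken under either process. This follows by coupling until the first disagreement.
- **Removal.** Suppose the hidden-state kernels and the other agents' embedding rules ignore a group of agents. The joint law of the hidden state and the other agents is then obtained by setting that group's mask coordinates to zero in $\sigma$. To see this, work backward in time. Sum the group's last actions using (2), then sum its last embeddings, on which $\sigma$ no longer depends. The result does not depend on the group's embedding rule.

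*Freeing half of the team.* Call the first $n=\lfloor N/2\rfloor$ agents *active* and the others *probes*. Let $\widehat m_t$ be the empirical distribution of the active histories. In the original process the agents are exchangeable, so $\mathbb E\|\widehat m_t-m_t\|_1\le\sqrt{K_t/n}$. Driving the hidden state by $\widehat m_t$ therefore changes the return by at most $2L\sqrt{K/n}$.

By removal, we may now choose the probes' embeddings freely. At every step, split the probes that share a history as evenly as possible among the symbols of $\mathcal Z$, using a fixed rule. Expectations in the next two steps refer to this process.

*Reading a policy from the probes.* Let $b(\cdot)$ count the probes with a given history. Let $\theta(a\mid s)$ be the fraction of probes at $s$ that choose $a$, and let it be uniform if $b(s)=0$. The splitting rule and the definition of $\theta$ give
$$
1+b(h,z)\ge\frac{1+b(h)}{|\mathcal Z|},
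\qquad
1+b(s,a)\ge\theta(a\mid s)\,(1+b(s)).
$$
For a history $s$ at step $t$, write $\theta(s)=\prod_{k<t}\theta(a_k\mid s_k)$ and $\nu(s)=\prod_{k\le t}\nu_k(z_k\mid x_{1:k},h_{k-1})$. There are at least $n$ probes, so
$$
1+b(s)\ge n\,\theta(s)\,|\mathcal Z|^{-t}. \tag{6}
$$
Also $\sum_s\nu(s)=|\mathcal A|^{t-1}$. Define the probability distributions
$$
r_t^\theta(s)=\nu(s)\theta(s),
\qquad
m_t^\theta(s,a)=r_t^\theta(s)\,\theta(a\mid s).
$$
They describe an infinite population running $\theta$ along the hidden trajectory $x_{1:t}$.

*The active agents track this policy.* Put $\Delta_t=\mathbb E\|\widehat m_t-m_t^\theta\|_1$, with $\Delta_0=0$. Let $\widehat r_t$ be the empirical distribution of the active agents' $s_t^i$. Their new embeddings are conditionally independent, so
$$
\mathbb E\|\widehat r_t-r_t^\theta\|_1\le\Delta_{t-1}+\sqrt{K_t/n}.
$$

Condition on everything before the actions at step $t$. This fixes $\widehat r_t$, $r_t^\theta$ and the counts $b(s)$. By symmetry of $\sigma$, agents with the same history $s$ have exchangeable actions, whether they are active or probes. Condition also on their pooled action frequencies $\bar\theta(\cdot\mid s)$, chosen arbitrarily for empty classes. Within each class, the active agents and the probes are each a sample without replacement from the pool.

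Let $\widehat\theta$ denote the active agents' action frequencies. At each $(s,a)$,
$$
\widehat m_t-m_t^\theta
=\widehat r_t(\widehat\theta-\bar\theta)+(\widehat r_t-r_t^\theta)\bar\theta+r_t^\theta(\bar\theta-\theta).
$$
The first term has conditional expected norm at most $\sum_s\sqrt{|\mathcal A|\widehat r_t(s)/n}\le\sqrt{K_t/n}$. The second has norm $\|\widehat r_t-r_t^\theta\|_1$. For the third, the expected distance at $s$ is at most $2\sqrt{|\mathcal A|/(1+b(s))}$, including when $b(s)=0$. Jensen's inequality and (6) bound its contribution by
$$
2\sqrt{|\mathcal A|\sum_s\frac{\nu(s)\theta(s)}{1+b(s)}}\le2\sqrt{K_t/n}.
$$
Thus $\Delta_t\le\Delta_{t-1}+4\sqrt{K_t/n}$, and $\sum_t\Delta_t\le16\sqrt{K/n}$.

*Returning to a finite team.* Driving the hidden state by $m_t^\theta$ changes the return by at most $16L\sqrt{K/n}$. The active agents can now be removed. The probes' embedding rule ignores the hidden state. Conditional on all probe histories, $x$ therefore has its original initial law and the transitions $\Gamma_t(\cdot\mid x_{1:t},m_t^\theta)$. Fix a realization of $\theta$ whose return is at least the average.

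Let $N$ agents independently run this $\theta$. While the hidden state is driven by $m_t^\theta$, their histories are independent with law $m_t^\theta$ given $x_{1:t}$. Replacing $m_t^\theta$ by their empirical distribution costs at most $2L\sqrt{K/N}$ and restores the original model. Since $n\ge N/3$, the total loss is at most $20L\sqrt{K/n}\le35L\sqrt{K/N}$. ∎

### A.4 Proof of the Lower Bound in Theorem 3

We use the following consequence of the random parity lower bounds of Grigoriev (2001) and Schoenebeck (2008). There is $\alpha\in(0,1)$ such that, for every sufficiently large $J$, some system of equations $\zeta_{j_1}\zeta_{j_2}\zeta_{j_3}=\pm1$ in $J$ sign variables, each equation involving three distinct variables, has two properties:

- No assignment satisfies more than a fraction $0.6$ of the equations.
- There are distributions on $\{\pm1\}^T$, for all $T\subseteq[J]$ with $|T|\le\alpha J$, that are consistent under marginalization and satisfy every equation contained in $T$ almost surely.

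Define a linear functional $\widetilde{\mathbb E}$ on functions of $\zeta$. It gives each multilinear monomial of degree at most $\alpha J$ its local expectation, and every other multilinear monomial the value zero. It is a true expectation on functions of at most $\alpha J$ variables. Expanding indicators into monomials shows that $\widetilde{\mathbb E}\,\mathbf 1\{\zeta_T=v\}\ge-1$ for all $T$ and $v$.

*A signed plan.* Take $\mathcal Z=[J]$ and $\mathcal A=\{\pm1\}$, and set
$$
M=16/\alpha,\qquad
\beta=\min\Bigl\{1,\ M^{-1}\sqrt{\alpha J/(2N)}\Bigr\},\qquad
\eta=\tanh\beta,\qquad \eta'=\tanh(M\beta).
$$
Define
$$
\widetilde\sigma(h_c)=\widetilde{\mathbb E}\prod_{i:\,c_i=1}\frac{1+\eta\,a^i\zeta_{z^i}}2 .
$$
This satisfies (2) by linearity, but it may be negative. We correct it by adding a small multiple of a nonnegative plan.

*Dominating the negative part.* Fix all embeddings and actions. Let $n_j$ count the agents with $z^i=j$, let $k_j$ be the sum of their actions, and put $\ell_j(v)=\prod_{i:z^i=j}(1+va^i)/2$. For a suitable sign $v_j$,
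$$
\ell_j(\eta\zeta_j)=f_j+g_j\mathbf 1\{\zeta_j=v_j\},
\qquad
f_j=\min_\pm\ell_j(\pm\eta),\quad g_j=|\ell_j(\eta)-\ell_j(-\eta)|.
$$
Expand the product over $j$. Only terms with more than $\alpha J$ indicators can be negative under $\widetilde{\mathbb E}$, so
$$
\widetilde\sigma(h_{\mathbf 1})
\ge-\sum_{|T|>\alpha J}\ \prod_{j\in T}g_j\prod_{j\notin T}f_j
\ge-2^{-\alpha J}\prod_j(f_j+2g_j). \tag{7}
$$
For real $v$ we have $\ell_j(\tanh v)=\ell_j(0)e^{vk_j}/\cosh^{n_j}v$. Hence $f_j\le\ell_j(0)$. Convexity of $\sinh$ on $[0,\infty)$ gives
$$
g_j\le2\ell_j(0)\sinh(\beta|k_j|)
\le\frac2M\ell_j(0)\cosh(M\beta k_j)
=\frac{\cosh^{n_j}(M\beta)}M\bigl(\ell_j(\eta')+\ell_j(-\eta')\bigr).
$$

Let $\sigma_0$ be the following mixture of latent policies. Each symbol $j$ independently receives a bias $0$, $\eta'$ or $-\eta'$, with probabilities proportional to $1$, $2/M$ and $2/M$. Each agent then acts independently with the bias of its symbol. By (7),
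$$
\widetilde\sigma\ge-2^{-\alpha J}\cosh^N(M\beta)\,(1+4/M)^J\,\sigma_0\ge-\varepsilon\sigma_0,
\qquad \varepsilon=e^{-\alpha J/6}.
$$
Here we used $\cosh v\le e^{v^2/2}$, $NM^2\beta^2/2\le\alpha J/4$, $4J/M=\alpha J/4$ and $\log2-\frac12>\frac16$. The inequality passes to smaller masks by summation. Thus
$$
\sigma=(\widetilde\sigma+\varepsilon\sigma_0)/(1+\varepsilon)
$$
is a non-signaling plan, defined on all embeddings.

*The task.* Let $x_1$ be a uniformly chosen equation, with variables $j_1,j_2,j_3$. Each agent independently receives one of these three indices uniformly. Define
$$
u_k=\frac3N\sum_i a^i\mathbf 1\{z^i=j_k\},
\qquad
\psi(u)=\Bigl(\eta-\min_v\|u-\eta v\|_\infty\Bigr)_+,
$$
where $v$ ranges over the sign triples that satisfy the equation. Let $x_2\in\{0,1\}$ equal one with probability $\psi(u)/3$, and set $R=x_2$. The map from the empirical distribution to $u$ is $3$-Lipschitz from $\ell_1$ to $\ell_\infty$, so $L=1$.

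Under a decentralized latent policy, $u_k$ has conditional mean $\bar a_{j_k}$, where $\bar a_j=N^{-1}\sum_i\mathbb E[a^i\mid z^i=j]$ does not depend on the equation. Its conditional variance is at most $3/N$. The expected $\ell_\infty$ distance of $u$ from its conditional mean is therefore at most $3/\sqrt N$. At that mean, $\psi$ is positive only if the signs of $\bar a$ satisfy the equation. Hence
$$
3V_{\rm lat}\le0.6\,\eta+3/\sqrt N.
$$

On embeddings from a single equation, $\widetilde\sigma$ is a true mixture of independent actions with biases $\eta v$, where $v$ satisfies that equation. The same variance bound gives $\mathbb E\psi\ge\eta-3/\sqrt N$ under this mixture. Once $\varepsilon\le1/9$, three times the return of $\sigma$ is at least $0.9\,\eta-3/\sqrt N$. Its advantage over $V_{\rm lat}$ is at least $0.1\,\eta-2/\sqrt N$.

We have $\eta\ge\beta/2\ge c_1\min\{1,\sqrt{J/N}\}$ for an absolute $c_1>0$. The advantage is therefore at least $\eta/20$ when $N,J\ge n_0$, for a large enough absolute $n_0$.

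*Positivity and realization.* Mix the embedding kernel with the uniform distribution on $[J]$ at weight $\eta/(80N)$. The model is now anonymous, $\sigma$ remains a plan, and every return changes by at most $\eta/80$. Thus $V_{\rm ns}-V_{\rm lat}\ge\eta/40$. Theorem 1 supplies a mask-sufficient world with $V^\star=V_{\rm ns}$.

For the horizon statement after Theorem 3, take $J=2^H$ and reveal each agent's index one bit per step. Only the last action affects the return. The plan fixes all earlier actions and uses $\sigma$ at step $H$. ∎

### A.5 Proof of Proposition 4

*Synchronized masks.* Sufficiency at $\mathbf t$ implies that $z_{t+1}$ has the kernel of $p$ given the joint raw history and action. The same holds for $y$ at step $H$. Any raw policy therefore induces the same law of $\xi$ as the centralized latent policy $\Pr^\pi(a_t\mid s_{\mathbf t})$, so $V^\star\le V_{\rm cen}$. For equality, let $w_t^i=s_{\mathbf t}$. Then $\tau_{\mathbf t}$ is a function of $s_{\mathbf t}$, and the agents can execute a deterministic centralized optimum.

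*Sufficiency of leave-one-out masks.* Fix $c$. Sufficiency at $\mathbf H$ makes $\Pr(w_c\mid\xi)$ a function of $s_{\mathbf H}$. If $c_i<H$, sufficiency at $c(i,c_i)\ge c$ shows that this function is unchanged when agent $i$'s history is altered beyond $s^i_{c_i}$. All joint histories are feasible, so any two with the same $s_c$ are connected by such alterations. The function therefore depends only on $s_c$.

*Necessity.* Fix $c(i,t)$. Let all embeddings be independent uniform bits, and let actions be binary. Call $w_H^j$ for $j\ne i$, together with $w_t^i$ if $t\ge1$, the *shares*. Draw them uniformly subject to their parity being $z_{t+1}^i$, and make all other $w$ constant. This is causal because at least one share arrives at step $H$.

A mask that omits a share sees uniform bits independent of $\xi$. Every mask that contains all shares, other than $c(i,t)$, also contains $z_{t+1}^i$. Thus (1) holds at every other mask.

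Give return one when the actions taken at the positions of the shares have parity $z_{t+1}^i$, and zero otherwise. Playing the shares gives $V^\star=1$. Under any plan, (2) makes these actions independent of $z_{t+1}^i$, so $V_{\rm ns}=1/2$. ∎

### A.6 Proof of Theorem 5

*Identification.* We adapt the Hermite argument of Klindt et al. (2026) and Kaplowitz et al. (2026) to noisy local observations. Let $d=d_1+d_2$ and $M=\mathbb E[f(o)u^\top]$. Whitening gives $M^\top M\preceq I$ and
$$
W:=\mathbb E\|f(o)-Mu\|^2=\operatorname{tr}(I-M^\top M).
$$
Write $\bar f(u)=\mathbb E[f(o)\mid u]=Mu+\phi(u)$. The remainder $\phi$ has Hermite degrees at least two, and $\mathbb E\|\phi\|^2\le W$ by Jensen's inequality.

Let $T_a$ be the conditional expectation operator of the state transition. The noise is drawn afresh, so $\mathbb E[f(o')\mid o,A=a]=T_a\bar f(u)$. In singular coordinates of $B_a$, Mehler's formula shows that $T_a$ preserves Hermite degree and has norm at most $\|B_a\|_{\rm op}^k$ on degree $k$. Consequently,
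$$
\mathbb E\|T_a\bar f\|^2\le\|MB_a\|_F^2+\|B_a\|_{\rm op}^4W.
$$
With $\Sigma=\mathbb E[B_AB_A^\top]$, every predictor has loss at least
$$
d-\operatorname{tr}(M\Sigma M^\top)-W\,\mathbb E\|B_A\|_{\rm op}^4
\ \ge\ d-\operatorname{tr}\Sigma+\kappa_BW.
$$
The pair $f(o)=u$, $G(u,a)=B_au$ attains $d-\operatorname{tr}\Sigma$. Every minimizer therefore has $W=0$, so $f(o)=Mu$ with $M$ orthogonal. Each $o^i$ is independent of the other agent's state, which makes $M$ block diagonal.

*Sufficiency.* Given the latent trajectory, the noise is independent across steps. At a step visible for only one agent, the visible noise is uniform. At a step visible for both, its law depends only on the visible values $k^1,k^2$. This proves (1). The embeddings determine $k^1,k^2$, and with the actions they determine the reward.

*Control.* Playing $a^i=w^i$ always succeeds. For latent policies we use the standard Fourier bound for this game, which was studied by Buhrman and Massar (2005). Put $\omega=e^{2\pi\mathrm i/q}$ and $F_\ell^i(k)=\mathbb E[\omega^{\ell a^i}\mid k^i=k]$. At the first step the agents' embeddings are independent, so the expected reward is
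$$
\frac1q+\frac1{q^3}\sum_{\ell\ne0}\sum_{k,k'}F_\ell^1(k)\,F_\ell^2(k')\,\omega^{-\ell kk'}.
$$
Each matrix $(\omega^{-\ell kk'})_{k,k'}$ with $\ell\ne0$ has operator norm $\sqrt q$, and $\|F_\ell^i\|_2\le\sqrt q$. The reward is at most $1/q+1/\sqrt q\le2/\sqrt q$. If $B_a=\rho I$, the two latent histories remain independent and each $k_t^i$ remains uniform, so the same calculation applies at every step. ∎
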